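# An Asymptotically Optimal Size/Rank Tradeoff for Tree-like Lovász–Schrijver Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitassi and Segerlind proved that a system of linear inequalities in $n$ variables with a tree-like $LS_0$, $LS$ or $LS_+$ refutation of size $S$ has rank at most $\sqrt{8n\ln S}$. They left open whether this is tight for $LS_+$. We strengthen their inequality and prove a matching lower bound. Throughout, size is the number of cuts, and in a tree-like refutation each derived inequality is used once, multiplied by one literal.

Our first result is that rank $r\ge\sqrt{8n}$ forces tree-size at least $(n/4r)^2\exp(r^2/(8n-3r))$. The previous bound was $\exp(r^2/8n)$.

Our second result is that, in each of the three systems, the largest rank compatible with tree-size $S$ is $\Theta(\sqrt{n\ln(1+S/n)})$ for all $1\le S\le2^n$. When $S/n\to\infty$ and $\ln S=o(n)$, it is $(1+o(1))\sqrt{8n\ln(S/n)}$.

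The extremal systems have large coefficients. Our third result gives explicit CNFs, of unbounded width, with tree-size $O(n)$ and $LS_+$ rank $\Omega(\sqrt n)$, which is optimal for that size.

## 1 Introduction

The cuts of Lovász and Schrijver [11] have two natural costs. Rank counts the rounds needed when all possible cuts are added at once. Size counts the cuts needed when they are chosen individually. Rank is usually easier to analyze, so it matters how much a rank bound says about size.

The basic result is due to Pitassi and Segerlind [13, Theorem 3.2]. If a system in $n$ variables has rank $r$ and a tree-like refutation of size $S$, then
$$r\le\sqrt{8n\ln S}.\tag{1}$$
They noted that the pigeonhole principle, whose $LS$ rank was bounded in [8], comes within a factor $O(\sqrt{\log n})$ of (1) for $LS_0$ and $LS$. That principle has $LS_+$ rank one, and they asked whether the tradeoff is tight for $LS_+$.

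Similar relations hold elsewhere. The greedy argument of Clegg, Edmonds and Impagliazzo [5] underlies the size/width relation for resolution [3], which Bonet and Galesi [4] showed to be nearly tight at polynomial size. Atserias and Hakoniemi [1] proved an analogue for sums-of-squares. Sheshadri [14] recently proved exponential lower bounds for DAG-like $LS_+$, for particular formulas and without a general tradeoff. To our knowledge, (1) has remained the best general relation between tree-size and rank. Is it the true relation, and do semidefinite cuts change the answer?

### 1.1 Summary of results

We first strengthen (1). In each of $LS_0$, $LS$ and $LS_+$, a system of rank $r\ge\sqrt{8n}$ needs tree-size
$$S\ \ge\ \Big(\frac n{4r}\Big)^2\exp\Big(\frac{r^2}{8n-3r}\Big)$$
(Theorem 3.3). For refutations with $O(n)$ cuts, this lowers the rank bound from $O(\sqrt{n\log n})$ to $O(\sqrt n)$. For $S=n^c$ with $c>1$, it lowers the leading constant from $\sqrt{8c}$ to $\sqrt{8(c-1)}$. When the rank is linear, it raises the size bound by a factor $2^{\Omega(n)}$.

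Our main contribution is a matching construction. Let $\mathrm{Rank}(n,S)$ be the largest rank of an $n$-variable system that has a tree-like refutation with at most $S$ cuts. For each of the three proof systems we show that
$$\mathrm{Rank}(n,S)=(1+o(1))\sqrt{8n\ln(S/n)}\qquad\text{if }S/n\to\infty\text{ and }\ln S=o(n),$$
and we determine $\mathrm{Rank}(n,S)$ up to a constant factor for all $1\le S\le 2^n$ (Theorem 4.1). In particular, the leading term of (1) cannot be improved at sizes that are superpolynomial and subexponential. Our small refutations are in the weakest system, $LS_0$, while our rank bounds hold in the strongest, $LS_+$. This answers the question of [13].

The extremal systems are built probabilistically. They have large coefficients, and their number of inequalities grows with $S$. Section 5 gives explicit CNFs of unbounded width that are optimal up to a constant at linear size, and within $O(\sqrt{\log n})$ at larger sizes. We do not close that gap for CNFs, nor do we determine the leading constant when $S=2^{\Theta(n)}$.

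## 2 Matrix cuts

A *system* $I$ is a finite set of linear inequalities, called *axioms*, in variables $X_1,\dots,X_n$. It always includes $0\le X_i\le1$, and $P_I$ denotes its polytope. A *literal* is $X_i$ or $1-X_i$, and is true when it equals 1. A *term* is a set of literals, read as a conjunction. For a term $T$, put $D(T)=\sum_{\lambda\in T}(1-\lambda)$. A *restriction* $\rho$ assigns Boolean values to $|\rho|$ variables, and $F_\rho$ is the corresponding face of the cube.

### 2.1 Derivations

**Definition 2.1.** A linear inequality $f\ge0$ is an *$N_+$-cut* from linear inequalities $g_k\ge0$ if
$$f=\sum_k\alpha_kg_k\lambda_k+\sum_j\mu_j(X_j^2-X_j)+\sum_lh_l^2,\tag{2}$$
where $\alpha_k>0$, the $\lambda_k$ are literals, the $\mu_j$ are real and the $h_l$ are affine. An *$N$-cut* has no squares $h_l^2$. An *$N_0$-cut* is an $N$-cut for which (2) holds with noncommuting variables. Derivations in $LS_+$, $LS$ and $LS_0$ use the respective cuts. A *refutation* derives $0\ge1$.

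**Definition 2.2.** The derived inequalities of a derivation are its *lines*, and its *size* is their number. It is *tree-like* if every line but the last occurs in exactly one product $g_k\lambda_k$. Axioms may be reused freely.

Thus each edge of the tree carries one literal, as in the proof of (1) in [13]. Lower bounds on this size also apply to bit size.

All our derivations use two kinds of $N_0$-cut.

- *Sum.* Take a nonnegative combination of earlier inequalities. Since $g=gX_1+g(1-X_1)$, this is one cut, for which each derived premise must be derived twice.
- *Elimination.* From $f+\kappa(1-\lambda)\ge0$ and $f+\kappa'\lambda\ge0$, where $\kappa,\kappa'$ are real, infer $f\ge0$. This uses each premise once, because
$$f=(f+\kappa(1-\lambda))\lambda+(f+\kappa'\lambda)(1-\lambda)-(\kappa+\kappa')\lambda(1-\lambda).$$

A nonnegative combination of axioms can serve as a premise at no cost. This includes every affine function that is nonnegative on the cube.

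### 2.2 Protection matrices

**Definition 2.3.** Let $P\subseteq[0,1]^n$ be convex. A *protection matrix* for $x$ with respect to $P$ is a matrix $Y$ such that $Ye_0=Y^Te_0=\mathrm{diag}(Y)=(1,x)$, and such that $Ye_i$ and $Y(e_0-e_i)$ lie in $\{(c,cy):c\ge0,\ y\in P\}$ for all $i\in[n]$. The set of points having such a matrix is $N_0(P)$. Requiring $Y$ to be symmetric gives $N(P)$, and requiring it also to be positive semidefinite gives $N_+(P)$.

The *$LS$ rank* of a system with no Boolean solution is the least $r$ with $N^r(P_I)=\emptyset$, and similarly for $LS_0$ and $LS_+$. The rank is at most $n$ and, when positive, equals the least depth of a refutation [11].

For a literal $\lambda$ with $\lambda(x)>0$, the corresponding vector $Ye_i$ or $Y(e_0-e_i)$ equals $\lambda(x)(1,x^\lambda)$ for a point $x^\lambda\in P$ at which $\lambda$ is true. If $\lambda(x)=0$, that vector is zero. The point $x$ is a convex combination of the at most two points obtained from one variable. Hence $x^\lambda$ lies in every face of the cube containing $x$, and $x^\lambda=x$ if $\lambda(x)=1$.

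**Fact 2.4.** Let $\pi$ be a distribution on $\{0,1\}^n$. Suppose that its mean conditioned on each event $X_i=b$ of positive probability lies in $P$. Then its mean lies in $N_+(P)$.

Indeed, $\mathbb E_{z\sim\pi}[(1,z)(1,z)^T]$ is a suitable protection matrix.

## 3 From tree-size to rank

The proof of (1) repeatedly falsifies a literal that lies on many long paths. Each step costs one unit of rank and removes a fixed fraction of these paths. This estimate is wasteful when few paths remain. We count lines instead of paths, and observe that one long path already supplies many lines that a single assignment removes. We also use the fact that every step reduces the number of variables.

In this section $N$ stands for any of the three operators. Fix a system $I$ and a tree-like refutation of size $S$ in the corresponding proof system. Let $r(\rho)$ be the least $k$ with $N^k(P_I)\cap F_\rho=\emptyset$, and let $r=r(\emptyset)$.

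### 3.1 Rank under restrictions

For a line $v$, let $T_v$ be the set of literals on the path from $v$ to the last line. Call $v$ *live* under $\rho$ if some extension of $\rho$ makes $T_v$ true. Its *width* is the number of literals of $T_v$ that $\rho$ leaves unset. The next two lemmas are versions of Theorem 3.1 and Lemmas 3.3–3.4 of [13].

**Lemma 3.1.** *(Proof in Appendix A.) If every line that is live under $\rho$ has width less than $k$, then $r(\rho)\le k$.*

**Lemma 3.2.** *(Proof in Appendix A.) Let $X$ be unset by $\rho$. If $r(\rho,X=b)\le k-1$ and $r(\rho,X=1-b)\le k$, then $r(\rho)\le k$.*

### 3.2 The improved tradeoff

**Theorem 3.3.** *In each of $LS_0$, $LS$ and $LS_+$, suppose that an $n$-variable system of rank $r$ has a tree-like refutation of size $S$. Then $r\le2\sqrt S+1$. If $r^2\ge8n$, then*
$$S\ge\Big(\frac n{4r}\Big)^2\exp\Big(\frac{r^2}{8n-3r}\Big).$$

*Proof.* We first show that for all positive integers $d,h$ with $d+2h\le r+1$,
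$$S\ge h^2\prod_{i=0}^{r-d-2h}(1-x_i)^{-1},\qquad\text{where }x_i=\frac d{2(n-i)}.\tag{3}$$

Call a line *wide* under $\rho$ if it is live and has width at least $d$. Extending $\rho$ creates no wide lines. Starting from $\rho_0=\emptyset$, we build restrictions $\rho_i$ with $|\rho_i|\ge i$ and $r(\rho_i)\ge r-i$.

Given $\rho_i$ with $i\le r-d-h$, let $\sigma$ be a maximal extension with $r(\sigma)\ge r-i$. Setting one more variable gives rank at most $r-i-1$, by maximality. Both values give rank exactly $r-i-1$, since otherwise Lemma 3.2 would give $r(\sigma)\le r-i-1$. We may therefore obtain $\rho_{i+1}$ from $\sigma$ by falsifying any unset literal. Two choices are available.

(a) There are at most $2(n-i)$ unset literals. One of them belongs to $T_v$ for at least an $x_i$ fraction of the wide lines $v$. Falsifying it removes those lines.

(b) Since $r(\sigma)\ge d+h$, Lemma 3.1 gives a live line of width at least $d+h-1$. Its path to the last line contains live lines of widths $d,d+1,\dots,d+h-1$. Their terms are nested, so they share an unset literal. Falsifying it removes at least $h$ wide lines.

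Use (a) for $0\le i\le r-d-2h$, and (b) for the remaining $h$ values of $i$. The second stage removes at least $h^2$ wide lines, so at least that many survive the first. This proves (3).

For $r\ge2$, taking $d=1$ and $h=\lfloor r/2\rfloor$ gives $r\le2\sqrt S+1$.

Now let $r^2\ge8n$, and take $d=\lfloor r/2\rfloor$ and $h=\lceil n/r\rceil\le2n/r$. Then $d+2h\le r$. For $i\le r-d$ we have
$$x_i\le\frac d{2(n-r+d)}\le\frac r{2n}\le\frac12,$$
so $(1-x_i)^{-1}\le4^{x_i}\le2^{r/n}$. Extending the product in (3) to $i=r-d$ therefore multiplies it by at most $2^{2hr/n}\le16$. By the inequality $-\ln(1-x)\ge x/(1-x/2)$ and convexity, the logarithm of the extended product is at least
$$\sum_{i=0}^{r-d}\frac d{2(n-i)-d/2}\ \ge\ \frac{d(r-d+1)}{2n-r+d/2}\ \ge\ \frac{r^2/4}{2n-3r/4}.$$
Together with $h\ge n/r$, this gives the theorem. □

**Corollary 3.4.** *For $S\ge1$ we have $\mathrm{Rank}(n,S)=O(\sqrt{n\ln(1+S/n)})$. If $S/n\to\infty$, then $\mathrm{Rank}(n,S)\le(1+o(1))\sqrt{8n\ln(S/n)}$.*

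*Proof.* For $S\le n$, use $r\le2\sqrt S+1$. Otherwise put $u=r^2/8n$. By Theorem 3.3, either $u<1$ or $u-\ln(128u)\le\ln(S/n)$. □

## 4 Matching rank lower bounds

**Theorem 4.1.** *Suppose that $S/n\to\infty$ and $\ln S=o(n)$. Then there are $n$-variable systems with tree-like $LS_0$ refutations of size at most $S$ and with $LS_+$ rank at least $(1-o(1))\sqrt{8n\ln(S/n)}$. Consequently, for each of $LS_0$, $LS$ and $LS_+$:*

1. *$\mathrm{Rank}(n,S)=(1+o(1))\sqrt{8n\ln(S/n)}$ in this range.*
2. *$\mathrm{Rank}(n,S)=\Theta(\sqrt{n\ln(1+S/n)})$ uniformly for $1\le S\le2^n$.*

Section 3 suggests what an extremal refutation should look like. After any $k$ assignments, it should retain a live line of width about $d=r-k$. A random term of width $d$ survives $k$ assignments with probability about $e^{-kd/2n}$, which is at least $e^{-r^2/8n}$. We therefore use random terms of several widths. One group of axioms says that some term is true. A second says that each term is false, in the weak form $D(T)\ge\delta$. Weakened clauses of this kind are a known source of high rank [6, 7, 10].

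There are two obstacles. First, the protection matrices must move their weight to shorter terms as the longer ones die. Section 4.1 handles this. Second, the first group of axioms may use only $o(n)$ extra variables, and fixing $r$ of them must not determine which term is true. Section 4.2 achieves this for polynomially many terms. Larger sizes then follow by taking a disjunction of independent copies.

### 4.1 Safe sets and products

A *pair* $(H,\mathcal T)$ consists of a system $H$ and a finite set $\mathcal T$ of terms. Let $Z$ be the set of Boolean solutions of $H$, and let
$$I_\delta=H\cup\{D(T)\ge\delta:T\in\mathcal T\}.$$
For $G\subseteq Z$, write $G_{X=b}$ for the set of points of $G$ with $X=b$, and $\operatorname{aff}G$ for its affine hull.

**Definition 4.2.** Every nonempty $G\subseteq Z$ is *$(-1)$-safe*. For $j\ge0$, such a set is *$j$-safe* if:

1. no term of $\mathcal T$ is true throughout $G$; and
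2. whenever $G_{X=b}\ne\emptyset$, there is a $(j-1)$-safe set $G'$ with $G_{X=b}\subseteq G'\subseteq\operatorname{aff}G_{X=b}$.

**Lemma 4.3.** *Suppose that a pair in $n$ variables has a $j$-safe set, where $j\ge0$. Let $\theta=2^{-n}/(n+1)!$ and $\delta=\theta^{j+1}$. Then $N_+^j(P_{I_\delta})\ne\emptyset$.*

*Proof.* We prove the following by induction on $i\ge0$. If $G$ is $i$-safe and a distribution $\pi$ on $G$ gives each point weight at least $\eta=\delta\theta^{-i}$, then its mean lies in $N_+^i(P_{I_\delta})$. The lemma follows by taking $i=j$ and $\pi$ uniform.

For $i=0$, the mean satisfies $H$. It satisfies $D(T)\ge\delta$ because $T$ is false at some point of $G$.

For $i\ge1$, let $\pi'$ be $\pi$ conditioned on $X=b$, and let $G'$ be as in Definition 4.2. The weights of $\pi'$ on $G_{X=b}$ are at least $\eta$. Choose an affine basis among the points of $G_{X=b}$. By Cramer's rule, each point of $G'$ has affine coordinates of absolute value at most $(n+1)!$ in this basis. Hence the mean of the uniform distribution $\upsilon$ on $G'$ equals $\sum_zc_zz$, where $c$ is supported on $G_{X=b}$, $\sum_zc_z=1$ and $|c_z|\le(n+1)!$. Then
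$$\pi'+\frac{\eta}{(n+1)!}(\upsilon-c)$$
is a distribution on $G'$ with the same mean as $\pi'$ and with all weights at least $\eta\theta$. By induction, this mean lies in $N_+^{i-1}(P_{I_\delta})$. Apply Fact 2.4. □

**Definition 4.4.** A pair has *cost* at most $S_0$ if for every $\delta>0$ there is $\delta'>0$ with the following property. Let $W$ be any nonnegative combination of literals on new variables. Then $W\ge\delta'$ has a tree-like $LS_0$ derivation of size at most $S_0$ from $H$, the bounds on the new variables, and the inequalities $D(T)+W\ge\delta$ for $T\in\mathcal T$. These last inequalities occur in at most $S_0$ products in total.

The *$K$-th power* of a pair uses $K$ disjoint copies of its variables. Its system is the union of the copies of $H$. Its terms are all unions $T_1\cup\dots\cup T_K$ of one term from each copy.

**Lemma 4.5.** *Suppose that a pair has cost at most $S_0$, where $S_0\ge1$, and has a $j$-safe set. Then its $K$-th power has a $(K(j+1)-1)$-safe set. For every $\delta>0$, the system $I_\delta$ of the power has a tree-like $LS_0$ refutation of size at most $(2S_0)^K$.*

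*Proof.* We show by induction on $J$ that $\prod_iG_i$ is $J$-safe whenever each $G_i$ is $j_i$-safe and $\sum_i(j_i+1)\ge J+1$. The case $J=-1$ is trivial. If $J\ge0$, then some $j_i\ge0$, which gives condition 1. For condition 2, suppose that $X$ belongs to copy $i$. Replace $G_i$ by its set $G_i'$ if $j_i\ge0$, and by $(G_i)_{X=b}$ otherwise. The sum drops by at most one, and affine hulls commute with products.

For the refutation, apply Definition 4.4 to copies $i=K,K-1,\dots,1$, with $W=D(T_1)+\dots+D(T_{i-1})$. Each use of a derived inequality receives its own derivation. At the end $W=0$, so after scaling we have a refutation. Its size is at most $S_0+S_0^2+\dots+S_0^K\le(2S_0)^K$. □

### 4.2 The basic pair

**Proposition 4.6.** *Fix $\varepsilon\le1/10$ with $1/\varepsilon$ a positive integer. Suppose that $\Lambda\to\infty$ and $\Lambda=O(\ln\nu)$. Then eventually there is a pair in at most $\nu$ variables, of cost at most $\nu e^\Lambda/2$, that has a $j$-safe set with $j+1\ge(1-5\varepsilon)\sqrt{8\nu\Lambda}$.*

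In its proof, implicit constants may depend on $\varepsilon$ and on the bound for $\Lambda/\ln\nu$. Put
$$w=\sqrt{8\nu\Lambda},\qquad q=2\lceil w\rceil,\qquad L_0=we^{(1-\varepsilon/2)\Lambda}.$$

**The tree.** Let $\ell$ be the largest integer with $q^\ell\le L_0$. Then $\ell=O(1)$. Take a rooted tree whose nodes of depth less than $\ell$ have $q$ children, and whose nodes of depth $\ell$ have $\lceil L_0/q^\ell\rceil\le q$ children. The latter children are the leaves. Their number $L$ lies between $L_0$ and $2L_0$, so $L=\nu^{O(1)}$.

Each nonroot node $c$ will receive a term $E_c$. In this section $T_v$ denotes the union of these terms along the path from the root to $v$. We take $\mathcal T=\{T_a:a\text{ a leaf}\}$.

**Selector variables.** For $l\in[\ell]$ and $j\in[q]$, create a *group* of $\lceil w/\ln^2\nu\rceil$ variables. If $c$ has depth $l\le\ell$ and is the $j$-th child of its parent, then $E_c$ says that all variables of group $(l,j)$ equal 1. There are $O(w^2/\ln^2\nu)=o(\nu)$ selector variables.

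**Main variables.** Create $Q=\lfloor(1-\varepsilon)\nu/s\rfloor$ *clusters*, each of $s=\lfloor w/\Lambda^2\rfloor$ variables. For a leaf $a$, the term $E_a$ will set certain clusters entirely to 0 and certain others entirely to 1.

A *pattern* consists of a set $\Phi$ of at most $(1-2\varepsilon)w$ pairs (cluster, bit) and a set $\Psi$ of at most $w$ groups. A leaf $a$ *escapes* the pattern if:

- $T_a$ uses no group in $\Psi$;
- $E_a$ does not set a cluster $A$ to $b$ for any $(A,b)\in\Phi$; and
- more than $(1-3\varepsilon)w-|\Phi|$ variables of $E_a$ lie in clusters that $\Phi$ does not mention.

**Lemma 4.7.** *(Proof in Appendix B.) The terms $E_a$ of the leaves can be chosen so that:*

1. *$\varepsilon w/2\le|E_a|\le w$ for every leaf $a$;*
2. *$E_a$ and $E_{a'}$ share at most $w/\Lambda$ variables when $a\ne a'$;*
3. *every pattern is escaped by some leaf.*

**Coding variables.** There are $o(\nu)$ further variables $y$. Each node $v$ has an affine function $t_v(y)$, with $t_{\rm root}=1$. Let $\Gamma$ be the least integer that is at least $(q+1)|t_v(y)|$ for all $v$ and all $y$ in the cube. For every internal node $v$, the system $H$ contains
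$$t_v\le\sum_{c\text{ child of }v}t_c+\Gamma D(T_v),\tag{4}$$
$$t_c\le\Gamma\,(D(T_v)+\lambda)\qquad\text{for each child }c\text{ and each }\lambda\in E_c.\tag{5}$$
At a Boolean point these say that if $T_v$ is true and $t_v>0$, then the same holds for some child of $v$.

**Lemma 4.8.** *(Proof in Appendix B.) The functions $t_v$ can be chosen, on $o(\nu)$ coding variables, so that the following holds. Let $x$ be an assignment to the main and selector variables that makes some term of $\mathcal T$ true and sets at most $2w$ selectors to 1. Let $\sigma$ restrict at most $w$ coding variables. Then the Boolean points $y\in F_\sigma$ with $(x,y)\in Z$ affinely span $F_\sigma$.*

**Lemma 4.9.** *The pair $(H,\mathcal T)$ has cost $O(Lw)$.*

*Proof.* Put $\kappa_{\ell+1}=\Gamma+\Gamma/\delta$ and $\kappa_l=q\kappa_{l+1}+\Gamma$. For each node $v$ of depth $l$ we derive
$$\kappa_l(D(T_v)+W)-t_v\ge0.\tag{6}$$
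At the root this is $W\ge1/\kappa_0$. At a leaf it follows by a sum from $D(T_v)+W\ge\delta$, since $t_v\le\kappa_{\ell+1}\delta$ on the cube.

Let $c$ be a child of $v$, and write $\kappa=\kappa_{l+1}$. Inequality (6) for $c$ reads
$$\kappa(D(T_v)+W+D(E_c))-t_c\ge0.$$
We remove the literals of $E_c$ one at a time. If $f\ge0$ is the result of removing $\lambda$, the current line is $f+\kappa(1-\lambda)\ge0$. Since $\kappa\ge\Gamma$, the inequality $f+\Gamma\lambda\ge0$ is a nonnegative combination of (5) and variable bounds. One elimination therefore gives $f\ge0$. After at most $w$ steps we reach $\kappa(D(T_v)+W)-t_c\ge0$. A sum of these inequalities, (4) and variable bounds gives (6) for $v$.

The tree has at most $3L$ nodes. The duplication required by sums repeats the work at each node at most $2^{\ell+1}=O(1)$ times. □

### 4.3 Safe sets for the basic pair

Let $C=16/\varepsilon$ and $r_0=\lfloor(1-4\varepsilon)w\rfloor$. Define $G(\rho,j)$ as the set of $z\in Z\cap F_\rho$ such that every term of $\mathcal T$ true at $z$ has more than $j$ literals unset by $\rho$. The next lemma shows that, within a range, raising $j$ does not shrink the affine hull. This is what lets us bring in shorter terms later.

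**Lemma 4.10.** *Suppose that $j\ge C$, $|\rho|+j\le r_0$ and $G(\rho,C)\ne\emptyset$. Then $G(\rho,C)\subseteq\operatorname{aff}G(\rho,j)$, and no term of $\mathcal T$ is true throughout $G(\rho,j)$.*

*Proof.* Call a leaf $a$ *near* if $\rho$ sets at least $\varepsilon w/8$ variables of $E_a$. There are fewer than $C$ near leaves, since $C$ of them would force $|\rho|\ge2w-C^2w/\Lambda>w$.

Fix $z\in G(\rho,C)$. For each near leaf $a$ with $T_a$ false at $z$, choose a literal of $T_a$ that is false at $z$. Let $\rho_1$ extend $\rho$ by falsifying these literals. Then $z\in F_{\rho_1}$.

Let $X$ be any main or selector variable unset by $\rho_1$. The term of each remaining near leaf is true at $z$, so it has more than $C$ literals unset by $\rho$. We can therefore falsify these terms one after another, using for each a fresh variable other than $X$. The result is a restriction $\rho_2\supseteq\rho_1$ that falsifies $T_a$ for every near leaf $a$, leaves $X$ unset, and has $|\rho_2|\le|\rho|+C$.

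Form a pattern as follows. Whenever $\rho_2$ sets a variable of cluster $A$ to $b$, put $(A,1-b)$ in $\Phi$. If $X$ is a main variable, add both pairs for its cluster. Let $\Psi$ consist of the groups that contain $X$ or a variable set by $\rho_2$. Take a leaf $a$ that escapes this pattern. Then $T_a$ is consistent with $\rho_2$ and does not mention $X$. Its number of literals unset by $\rho$ exceeds
$$(1-3\varepsilon)w-|\rho|-C-2\ \ge\ j.$$

Extend $\rho_2$ by making $T_a$ true. For every other leaf $a'$ that is not near, $E_{a'}$ still has at least
$$\varepsilon w/2-\varepsilon w/8-C-1-w/\Lambda\ \ge\ \varepsilon w/4$$
unset variables other than $X$. Since $L2^{-\varepsilon w/4}<1$, some assignment to the remaining main variables other than $X$ falsifies all these terms. Set the remaining selectors other than $X$ to 0.

For either value of $X$, the only true term of $\mathcal T$ is now $T_a$, and at most $2w$ selectors equal 1. Let $\sigma$ be the part of $\rho$ on the coding variables. By Lemma 4.8, for either value of $X$, the points $y$ that complete this assignment to a point of $G(\rho,j)$ affinely span $F_\sigma$.

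Let $f$ be an affine function vanishing on $G(\rho,j)$. The spanning property shows that $f$ has coefficient zero on every coding variable unset by $\rho$. Comparing the two values of $X$ then shows that its coefficient on $X$ is zero. As $X$ was arbitrary, $f$ depends only on variables set by $\rho_1$. The points just constructed agree with $z$ on those variables, so $f(z)=0$. Thus $z\in\operatorname{aff}G(\rho,j)$.

Finally, suppose that $T\in\mathcal T$ is true throughout $G(\rho,j)$. Then $D(T)$ vanishes on the affine hull, so $T$ is true at $z$ and has more than $C$ literals unset by $\rho$. One of its variables is therefore unset by $\rho_1$. We have shown that this variable takes both values on $G(\rho,j)$, a contradiction. □

*Proof (of Proposition 4.6).* The pair has at most $(1-\varepsilon)\nu+o(\nu)\le\nu$ variables. Its cost is
$$O(Lw)=O(\nu\Lambda e^{(1-\varepsilon/2)\Lambda})\le\nu e^\Lambda/2.$$

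We claim that $G=G(\rho,C+j)$ is $j$-safe whenever it is nonempty, $j\ge0$ and $|\rho|+C+j<r_0$. We use induction on $j$. Lemma 4.10 gives condition 1, and condition 2 is trivial for $j=0$. For $j\ge1$, suppose that $G_{X=b}\ne\emptyset$, and let $\rho'=\rho\cup\{X=b\}$. Then
$$G(\rho',C+j)\ \subseteq\ G_{X=b}\ \subseteq\ G(\rho',C+j-1)\ \subseteq\ G(\rho',C)\ \subseteq\ \operatorname{aff}G(\rho',C+j).$$
The first three inclusions follow from the definition, and the last is Lemma 4.10. So $G'=G(\rho',C+j-1)$ satisfies condition 2, by induction.

The set $G(\emptyset,C)$ equals $Z$ by Lemma 4.7(1), and is nonempty by Lemma 4.8. Lemma 4.10 then shows that $G(\emptyset,r_0-1)$ is nonempty. This set is $(r_0-C-1)$-safe, and $r_0-C\ge(1-5\varepsilon)w$. □

### 4.4 All sizes

*Proof (of Theorem 4.1).* Fix $\varepsilon$ as in Proposition 4.6. Let $K$ be the largest integer in $[1,n/3]$ with $K\ln(n/K)\le\varepsilon\ln S$, and let $K=1$ if there is none. Put
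$$\nu=\lfloor n/K\rfloor,\qquad\Lambda=\frac{\ln S}K-\ln\nu.$$

If there is no such integer, then $\nu=n$, and $\Lambda=\ln(S/n)$ tends to infinity and is at most $\varepsilon^{-1}\ln\nu$. Otherwise $K\le\varepsilon\ln S=o(n)$, so $\nu\to\infty$ and $\Lambda\ge(1/\varepsilon-1)\ln\nu$. Maximality of $K$ gives $\varepsilon\ln S<2K\ln(n/K)$, so again $\Lambda=O(\ln\nu)$. In both cases Proposition 4.6 applies, and
$$K\nu=(1-o(1))n,\qquad K\Lambda\ge(1-\varepsilon)\ln(S/n).$$

Take the $K$-th power of the resulting pair. By Lemmas 4.3 and 4.5, a suitable $I_\delta$ has a tree-like $LS_0$ refutation of size at most $(\nu e^\Lambda)^K=S$, and its $LS_+$ rank is eventually at least
$$(1-5\varepsilon)K\sqrt{8\nu\Lambda}\ \ge\ (1-6\varepsilon)\sqrt{8n\ln(S/n)}.$$
Adding unused variables does not lower the rank, since protection matrices can be padded with zeros. Letting $\varepsilon$ tend to zero slowly proves the first assertion. With Corollary 3.4 and the inclusions $N_+(P)\subseteq N(P)\subseteq N_0(P)$, this gives item 1.

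For item 2, the upper bound is Corollary 3.4. By item 1 there is a constant $0<\gamma<1/2$ such that $\mathrm{Rank}(n,S)\ge\sqrt{n\ln(S/n)}$ whenever $n/\gamma\le S\le e^{\gamma n}$. The function $\mathrm{Rank}$ is nondecreasing in both arguments. For large $S$ with $e^{\gamma n}<S\le2^n$, lowering $S$ to $e^{\gamma n}$ gives rank $\Omega(n)$. For large $S<n/\gamma$, lowering $n$ to $\lfloor\gamma S\rfloor$ gives rank $\Omega(\sqrt S)$. Bounded $S$ is covered by the system $X_1=1/2$, which has rank one and a refutation with one cut. □

## 5 A tight example in CNF

Semidefinite cuts refute the pigeonhole principle in one round. We restore its high rank by giving each variable a duplicate. A pigeon that is placed with probability $1/2$ then satisfies its clause on average.

**Theorem 5.1.** *For all $m,K\ge1$ there is an explicit CNF in $n=2Km(m+1)$ variables with $LS_+$ rank at least $Km$ and a tree-like $LS_0$ refutation of size $O((2m+2)^{K+1})$. For $K=1$, the size is $O(n)$ and the rank is $\Omega(\sqrt n)$.*

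*Proof.* Each of $K$ copies has variables $x_{pj},z_{pj}$ for pigeons $p\in[m+1]$ and holes $j\in[m]$. It has the clauses $\neg z_{pj}\vee x_{pj}$, and $\neg x_{pj}\vee\neg x_{p'j}$ for $p\ne p'$. For each choice of one pigeon from every copy, add the *long clause* consisting of all $x$ and $z$ variables of the chosen pigeons.

*Rank.* Independently in each copy, take a uniformly random bijection from the pigeons to the holes and one dummy hole. Let $x$ record it, and put $z=x$. All short clauses hold.

Condition on a restriction $\rho$ of positive probability with $|\rho|<Km$. Some copy has a real hole that $\rho$ does not mention. Exchanging the occupants of that hole and the dummy hole preserves the conditional distribution. Each pigeon of this copy is therefore in a real hole with probability at least $1/2$, and it then contributes two true literals to its long clauses. So the conditional mean lies in $P_I$. By Fact 2.4 and downward induction on $|\rho|$, it lies in $N_+^{Km-1-|\rho|}(P_I)$. Taking $\rho=\emptyset$ gives the rank bound.

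*Size.* The inequality $\sum_px_{pj}\le1$ has a folklore derivation by $m$ eliminations. For $f=1-\sum_{p\le i}x_{pj}$, the inequality $f+x_{ij}\ge0$ is the preceding one, and
$$f+(i-2)(1-x_{ij})=\sum_{p<i}(1-x_{pj}-x_{ij}).$$

Suppose that in one copy we have $W+\kappa\sum_jx_{pj}\ge1$ for every $p$, where $W$ is a nonnegative combination of variables from other copies. Change the coefficients $\kappa$ to 1 one at a time. If $f\ge0$ is the result of changing the coefficient of $x_{pj}$, then $f+(\kappa-1)x_{pj}\ge0$ is the preceding inequality, and $f+(1-x_{pj})$ is nonnegative on the cube. So each change is one elimination.

Summing the results with the hole inequalities gives $(m+1)W\ge1$. In all, this takes $O(m^2)$ cuts and uses each of the $m+1$ hypotheses twice.

The long clauses and the axioms $z_{pj}\le x_{pj}$ provide these hypotheses for the last copy, with $\kappa=2$. The conclusions have the same form for the preceding copy. Removing all $K$ copies in turn gives a refutation of size $O(m^2(2m+2)^{K-1})$. □

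## A Proofs for Section 3

*Proof (of Lemma 3.1).* We prove a statement about any tree-like derivation, with last line $f\ge0$, by induction on its size. If all lines live under $\rho$ have width less than $k$, then $f\ge0$ holds on $N^k(P_I)\cap F_\rho$. The last line is live and has width zero, so $k\ge1$.

Take $x$ in this set, with a protection matrix $Y$ with respect to $N^{k-1}(P_I)$. Apply to (2) the linear map $1\mapsto1$, $X_i\mapsto x_i$, $X_iX_j\mapsto Y_{ij}$. The left side becomes $f(x)$. The terms $X_j^2-X_j$ vanish. Squares occur only in $LS_+$, where they become nonnegative. A product $g\lambda$ becomes 0 if $\lambda(x)=0$, and $\lambda(x)g(x^\lambda)$ otherwise. It remains to show that $g(x^\lambda)\ge0$ when $\lambda(x)>0$.

This is clear if $g$ is an axiom, so suppose that $g$ is derived. If $\rho$ makes $\lambda$ true, then $x^\lambda=x$, and the derivation of $g$ satisfies the hypothesis with $\rho$ and $k$. Otherwise $\lambda$ is unset. Let $\rho'$ extend $\rho$ by making it true, so that $x^\lambda\in N^{k-1}(P_I)\cap F_{\rho'}$. A line of the derivation of $g$ that is live with width $j$ under $\rho'$ is, in the whole derivation, live with width $j+1$ under $\rho$. So the derivation of $g$ satisfies the hypothesis with $\rho'$ and $k-1$. In both cases induction gives $g(x^\lambda)\ge0$. □

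*Proof (of Lemma 3.2).* Suppose that $x\in N^k(P_I)\cap F_\rho$, and let $\lambda$ be the literal expressing $X=b$. If $\lambda(x)>0$, then $x^\lambda$ contradicts $r(\rho,X=b)\le k-1$. Otherwise $x$ contradicts $r(\rho,X=1-b)\le k$. □

## B Proofs for Section 4

*Proof (of Lemma 4.7).* Independently for each leaf, choose $d$ uniformly from $\{\varepsilon w,2\varepsilon w,\dots,(1-\varepsilon)w\}$ and put $p=d/(sQ)$. Each cluster is then independently omitted with probability $1-p$, and set to 0 or to 1 with probability $p/2$ each. The parameters satisfy
$$sQ=(1-\varepsilon-o(1))\nu,\qquad Q=\Theta(w\Lambda),\qquad pQ=\Theta(\Lambda^2),\qquad p=\nu^{-1/2+o(1)}.$$
By Chebyshev's inequality, a given leaf satisfies property 1 with probability $1-o(1)$. Condition each leaf on property 1. The leaves remain independent.

Two given leaves share more than $\Lambda$ clusters with probability at most $2(Qp_{\max}^2)^\Lambda\le2\nu^{-\Lambda/3}$. There are $\nu^{O(1)}$ pairs of leaves and $\Lambda\to\infty$. Since $\Lambda s\le w/\Lambda$, property 2 holds with probability $1-o(1)$.

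For property 3, fix a pattern and put $k=|\Phi|$. Let $d$ be the largest available value with $d+k\le(1-\varepsilon)w$. It exists, and
$$d>(1-2\varepsilon)w-k,\qquad dk\le(1-\varepsilon)^2w^2/4=2(1-\varepsilon)^2\nu\Lambda.$$
Consider one leaf before the conditioning. It chooses this $d$ with probability at least $\varepsilon$. Since $1-p/2\ge(1-p)^{1/2}$, it then avoids all pairs of $\Phi$ with probability at least
$$(1-p)^{k/2}=\exp\Big(-(1+o(1))\frac{dk}{2sQ}\Big)\ \ge\ e^{-(1-\varepsilon+o(1))\Lambda}.$$

Given this event, the clusters are still independent. Only $o(Q)$ of them are mentioned by $\Phi$, and each of those is used with probability at most $p$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$ the term has $o(w)$ variables in mentioned clusters and $(1+o(1))d$ variables in the others. It then satisfies property 1 and the last two requirements for escaping. Conditioning on property 1 can only increase the probability of this outcome.

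Since $q\ge2w$, at least $2^{-\ell}L$ leaves use no group of $\Psi$. Each escapes independently with probability at least $e^{-(1-\varepsilon+o(1))\Lambda}$. The probability that none escapes is thus at most
$$\exp\big(-we^{(\varepsilon/2-o(1))\Lambda}\big),$$
uniformly over patterns. There are at most $4^Q2^{\ell q}=\exp(O(w\Lambda))$ patterns, so a union bound gives property 3 with probability $1-o(1)$. □

For Lemma 4.8 we need Boolean encodings of real vectors that tolerate the fixing of any few bits. We use Kashin's theorem [9]: there is $c_0>0$ such that for every even $n_1$, the space $\mathbb R^{n_1}$ has a subspace of dimension $n_1/2$ on which $\|v\|_1\ge c_0\sqrt{n_1}\,\|v\|_2$. The rounding step below is a standard one from discrepancy theory [2], and the successive approximation is in the spirit of [12].

**Lemma B.1.** *For positive integers $M,k$ and real $B\ge2$, there is a rational affine map $u$ into $\mathbb R^M$, on $O((M+k)\log B)$ variables, with the following property. If $\|\tau\|_2\le B$ and $|\sigma|\le k$, then the Boolean points $y\in F_\sigma$ with $\|u(y)-\tau\|_2\le1/B$ affinely span $F_\sigma$.*

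*Proof.* We use $\pm1$ coordinates. We first build a map $u_0$ that has the spanning property for targets of norm at most 1 and error $1/2$.

Put $\mu=\lceil\sqrt{M+k}\rceil$. Choose an even $n_1=O(M+k)$ with $n_1\ge2M$ and $c_0\sqrt{n_1}\ge10\mu$. Let $U$ be an $M\times n_1$ matrix with orthonormal rows in Kashin's subspace. For every unit vector $\xi$, the vector $v=U^T\xi$ is a unit vector in that subspace, so
$$\max_{y\in F_\sigma}\langle\xi,Uy\rangle\ \ge\ \|v\|_1-2\sqrt k\ \ge\ 8\mu.$$
Hence the convex set $UF_\sigma$ contains the ball of radius $8\mu$ about the origin.

Given $\|\tau\|_2\le1$, take a vertex of $\{y\in F_\sigma:Uy=8\mu\tau\}$. At most $M$ of its coordinates differ from $\pm1$. Rounding them to the nearest sign moves $Uy$ by at most $\sqrt M\le\mu$. Flipping one free coordinate moves it by at most $2\le2\mu$ more. Let $U'$ be a rational matrix with entries within $1/n_1$ of those of $U$. Replacing $U$ by $U'$ adds an error of at most $\sqrt M\le\mu$. Thus $u_0(y)=U'y/(8\mu)$ is within $1/2$ of $\tau$ at some vertex of $F_\sigma$ and at all its neighbours in $F_\sigma$. These points span the face.

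Now put $b=\lceil\log_2B\rceil$ and
$$u=\sum_{l=-b}^b2^lu_0(y^{(l)}),$$
where the $y^{(l)}$ are disjoint sets of variables. Choose $y^{(b)},y^{(b-1)},\dots$ in turn. Before layer $l$, the remaining error has norm at most $2^l$. Whatever the earlier choices were, a spanning set of choices of $y^{(l)}$ reduces it to at most $2^{l-1}$. The final error is at most $1/B$.

An affine function that vanishes on all the resulting points has zero coefficients on the free variables of the last layer, then on those of the layer before it, and so on. It therefore vanishes on $F_\sigma$. □

*Proof (of Lemma 4.8).* Call an internal node $v$ *active* if $x$ makes $T_v$ true. At most $2\ln^2\nu$ groups are entirely 1 under $x$, so there are at most $m=(\ell+1)\lceil2\ln^2\nu\rceil^\ell$ active nodes.

Number the internal nodes by distinct positive integers that are at most $2L$. Apply Lemma B.1 with $M=qm$, $k=\lfloor w\rfloor$ and a value $B=\nu^{O(m)}$ specified below. This uses $w(\ln\nu)^{O(1)}=o(\nu)$ variables. Index the coordinates of $u$ by pairs $(j,e)$ with $j\in[q]$ and $0\le e<m$. If $c$ is the $j$-th child of node number $i$, define
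$$t_c(y)=\sum_{e=0}^{m-1}i^e\,u_{j,e}(y).$$

Given $x$, fix a leaf $a$ with $T_a$ true. Put $\beta_l=(3q)^{\ell+1-l}$ and $\alpha_l=1+2l\beta_0$, and note that $\beta_l\ge q(\beta_{l+1}+1)+1$ for $l\le\ell$. Give each child $c$ of an active node a target value. If $c$ has depth $l$, its target is $\alpha_l$ when $c$ lies on the path to $a$, and $-\beta_l$ otherwise.

For each $j$, these targets prescribe a polynomial of degree less than $m$ at no more than $m$ distinct integers. Lagrange interpolation gives a vector $\tau$ of norm $\nu^{O(m)}$ that meets all targets when substituted for $u$. Choose $B$, independently of $x$, to exceed both this norm bound and $m(2L)^m$. By Lemma B.1, there is a spanning set of Boolean $y\in F_\sigma$ at which every $t_c$ with a target is within 1 of it. We check that $(x,y)$ satisfies $H$ for every such $y$.

If $v$ is not active, then $D(T_v)\ge1$, and (4) and (5) hold by the choice of $\Gamma$.

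Let $v$ be active, of depth $l$. Inequality (5) holds when $\lambda$ is true, again by the choice of $\Gamma$. When $\lambda$ is false, $c$ is not on the path to $a$, so $t_c\le1-\beta_{l+1}\le0$.

For (4), observe that $v$ is the root or a child of an active node. If $v$ is not on the path to $a$, then
$$t_v\le1-\beta_l\le-q(\beta_{l+1}+1)\le\sum_ct_c.$$
If $v$ is on the path, then
$$\sum_ct_c\ \ge\ \alpha_{l+1}-1-q(\beta_{l+1}+1)\ \ge\ \alpha_{l+1}-\beta_l\ \ge\ \alpha_l+1\ \ge\ t_v.$$
Hence $(x,y)\in Z$. □
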